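# On Optimal Distributed Output-Feedback Control over Long Chains: Generic Differential Transcendence and an Exactly Solvable Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LQG output feedback for a chain of $N$ identical linear systems as $N\to\infty$. Each controller reads its own past measurements and those of all systems upstream. For every subsystem dimension and almost every uniformly stabilizable and detectable plant, we show that the optimal cost per system, as a function of the state weight, satisfies no algebraic differential equation. Neither does any entry of the limiting local controller. For first-order systems with noiseless measurements, we give the cost and the controller in closed form through the elliptic gamma function. For a second family of stable first-order systems, with noisy measurements, we show that the coupling between estimation and control gives the optimal closed loop infinitely many branch points.

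## 1. INTRODUCTION

When information travels along an acyclic graph together with the dynamics, the optimal LQG controller is linear [1] and can be found by convex optimization [2]. Much effort has gone into describing this controller by Riccati equations. The state feedback problem was solved in [3]. For two systems with output feedback, Gattami and Khorsand [4] obtained two uncoupled and two coupled Riccati equations, and proposed to reach $N$ systems by induction. Lessard and Lall [5] solved the two-system problem in continuous time and reduced the coupling to linear equations. Tanaka and Parrilo [6] treated $N$ systems with $2N$ coupled Riccati equations, under a nonsingularity assumption. Structural results for multitrees are given in [7].

All these descriptions grow with $N$. For identical subsystems one expects a description that does not, and in centralized control there is one. Two Riccati equations of the size of one subsystem are solved at each spatial frequency, and the cost per system is an integral over frequency [8]. Spatially invariant problems with suitable information constraints remain convex [9], and their solutions have been described as Hilbert space projections [10]. This leaves open whether the induction of [4] leads to a Riccati description of fixed size for long chains.

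We show that, for almost every plant, the limit lies outside the class of functions that such a description produces (Theorem 1). The proof rests on an exact solution of the simplest chain (Theorem 2). We then isolate a second obstruction, which is the dependence between estimator and controller observed in [4]. In the family of Theorem 3, estimation alone and control alone are solved by integrals of algebraic functions, but their combination is not.

Our methods owe much to the theory of walks in the quarter plane. The reduction to an equation on an elliptic curve follows [11], and infinitely many singularities were used in [12] to exclude linear differential equations. The criterion for differential transcendence goes back to Hölder and Ostrowski, and was developed in [13, 14]. Parameter derivatives that commute with the shift were used in [15]. The generating functions in [14, 15] retain a free variable on the curve. The optimal cost has no such variable, and we use the plant parameters in its place. The transform in Section 3.6 is a discrete version of the superposition method for clamped plates [16].

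### Notation

The unit delay is $s$ and the downstream shift is $\lambda$. The Hardy space of the bidisc is $H^2$, and $\Pi$ is the orthogonal projection onto it. For $f(s,\lambda)$, we write $[f]_N$ for the $N\times N$ block Toeplitz matrix whose $(i,k)$ block is the coefficient of $\lambda^{i-k}$.

A function or power series $f(z)$ is *differentially algebraic* if $z,f,f',\dots$ satisfy a nonzero polynomial equation over $\mathbb C$. Otherwise it is *differentially transcendental*. It is *holonomic* if it satisfies a nonzero linear differential equation with polynomial coefficients. Algebraic functions are holonomic. The branches of a holonomic function have finitely many singular points in total.

## 2. Problem Statement

Consider the systems
$$
x_i(t+1)=\sum_{k=0}^{d_A}A_kx_{i-k}(t)+\sum_{k=0}^{d_B}B_ku_{i-k}(t)+w_i(t),\qquad
y_i(t)=\sum_{k=0}^{d_C}C_kx_{i-k}(t)+v_i(t),
$$
for $i=1,\dots,N$. Signals with nonpositive index are zero. The $w_i$ and $v_i$ are independent white Gaussian noises with covariances $W$ and $V$. As in [4], the controllers are linear, stabilizing, and of the form
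$$
u_i(t)=\mu_i\big(y_1(0:t-1),\dots,y_i(0:t-1)\big).
$$
Let $J_N$ be the optimal long-run average of $\sum_i\mathbf E(x_i^TQx_i+u_i^TRu_i)$.

Fix the dimensions $n_x,n_u,n_y\ge1$ of a subsystem and the ranges $d_A\ge1$, $d_B,d_C\ge0$. Put $A(\lambda)=\sum A_k\lambda^k$, and define $B(\lambda)$ and $C(\lambda)$ likewise. Let $\mathcal D$ be the set of data with $Q,R,W,V\succ0$ that are *uniformly stabilizable and detectable*. This means that there are real polynomial matrices $K(\lambda),L(\lambda)$ such that $A-KC$ and $A-BL$ are Schur stable for all $|\lambda|\le1$. The set $\mathcal D$ is open. It is also connected, since scaling $A,K,L$ to zero leads into the convex subset where $A=0$.

A translation-invariant controller is a power series $H(s,\lambda)=\sum_kH_k(s)\lambda^k$ with $H(0,\lambda)=0$, acting by $u_i=\sum_kH_ky_{i-k}$. Its cost on $N$ systems is the squared $H_2$ norm of the weighted closed loop. We call $H_0$ the *local controller*.

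**Proposition 1.** *For data in $\mathcal D$, the limit $\bar J=\lim J_N/N$ exists. Exactly one translation-invariant controller $H$ has cost $J_N+o(N)$. Its closed loop differs from the optimal one by $o(N)$ in squared $H_2$ norm. The cost $\bar J$ and the Taylor coefficients of $H$ are real analytic on $\mathcal D$.*

Our objective is to determine $\bar J$ and $H$.

## 3. Solution for Long Chains

### 3.1 Main Results

**Theorem 1.** *For Lebesgue almost all data in $\mathcal D$, the following are differentially transcendental:*

*(a) the function $r\mapsto\bar J$ obtained by replacing $Q$ with $rQ$;*

*(b) every entry of the local controller $H_0(s)$.*

The second result concerns the chain
$$
x_i(t+1)=\alpha x_i(t)+\beta x_{i-1}(t)+u_i(t)+w_i(t),\qquad y_i=x_i,\qquad Q=\rho,\quad R=W=1. \tag{1}
$$
Here $\alpha,\beta,\rho>0$, and the plant need not be stable. We will see that the limit in Proposition 1 exists for (1) too. Define
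$$
\kappa=\alpha^2+\beta^2+\rho-1,\qquad D(\lambda)=(\alpha\beta\lambda^2+\kappa\lambda+\alpha\beta)^2+4\rho\lambda^2,
$$
$$
\omega=\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{\sqrt{(\kappa+2\alpha\beta\cos\theta)^2+4\rho}},\qquad
\zeta(\lambda)=\exp\Big(-\frac1\omega\int_\lambda^\infty\frac{dx}{\sqrt{D(x)}}\Big),
$$
$$
\xi=\zeta(0),\quad q=\zeta(-\beta/\alpha),\quad P=\zeta(-\infty),\quad p=-\sqrt P,\quad \gamma=\omega(2\alpha^2-\kappa).
$$
Thus $0<P<q<\xi<1$. With $\chi(z)=z/(1-z)^2$ and $\partial=z\,d/dz$, put
$$
\Psi(z)=\sum_{k,l\ge0}\big[\chi(P^kq^lz)-\chi(P^{k+1}q^{l+1}/z)\big],\qquad
\Xi=\frac{(\partial+\gamma)\Psi}{2\alpha^2\beta\omega^3}.
$$
The function $\Psi$ is $\partial^2\log\Gamma(z;P,q)$, where $\Gamma$ is the elliptic gamma function [17]. Finally, let
$$
m(\lambda)=\alpha+\beta\lambda,\qquad
\Phi=\rho+\big(1-sm(\lambda)\big)\big(1-m(1/\lambda)/s\big),\qquad
S=(\alpha\lambda+\beta)m(\lambda)/s .
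$$

**Theorem 2.** *Consider (1) with $\alpha,\beta,\rho>0$.*

*(a) The optimal cost per system is*
$$
\bar J=\frac1{4\alpha^4\beta^2\omega^5}\sum_{n\ge1}
\frac{n^2\big[(n+\gamma)^2\xi^n+(n-\gamma)^2(Pq/\xi)^n+(n^2-\gamma^2)p^n(1+q^n)\big]}{(1-P^n)(1-q^n)} . \tag{2}
$$
*The optimal controller is*
$$
H=\frac{(1-sm)M-m}{1+sM},\qquad M=\frac{G_1(s)+G_2(\lambda)-S}{\lambda\Phi}, \tag{3}
$$
*where $G_1$ and $G_2$ are holomorphic in the unit disc. For $-1<\lambda<1$,*
$$
G_2(\lambda)=\beta\lambda^2+(\alpha-\rho/\alpha)\lambda+\Xi(\zeta(\lambda))+\Xi(p\xi/\zeta(\lambda))-\Xi(\xi)-\Xi(p). \tag{4}
$$
*For $|s|=1$, $G_1(s)$ is the value of $S-G_2$ at the root of $\lambda\Phi(s,\lambda)$ with $|\lambda|<1$.*

*(b) The function $\bar J(\alpha,\beta,\rho)$ satisfies no algebraic partial differential equation. That is, $\bar J$ and all its partial derivatives are algebraically independent over $\mathbb C(\alpha,\beta,\rho)$.*

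*(c) The local controller $H_0$ is never algebraic. It is differentially algebraic if and only if $\log q/\log P$ is rational. This ratio is irrational for almost all $(\alpha,\beta,\rho)$.*

The third result concerns systems that interact only through actuators and sensors:
$$
x_i(t+1)=\alpha x_i(t)+u_i(t)+\beta_1u_{i-1}(t)+w_i(t),\qquad y_i=x_i+\beta_2x_{i-1}+v_i. \tag{5}
$$
For $\beta_1=\beta_2=-1$, the inputs are flows between neighbors and the measurements are relative.

**Theorem 3.** *Consider (5) with $0<\alpha<1$, $\beta_1\beta_2>0$ and $Q,R,W,V>0$. Suppose that $Q|1+\beta_1\lambda|^2/R$ and $W|1+\beta_2\lambda|^2/V$ are not identical on $|\lambda|=1$. Let $E_0(s)$ be the closed-loop transfer function from $w_i$ to $x_i$ under $H$. Then the analytic continuation of $E_0$ has infinitely many distinct branch points. In particular, $E_0$ is not holonomic.*

### 3.2 Passing to the Limit

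We first prove Proposition 1. Fix $K,L$ and consider the controllers
$$
\hat x(t+1)=A\hat x+Bu+Ke,\qquad e=y-C\hat x,\qquad u=-L\hat x+sFe,
$$
where the polynomial matrices act through their truncations. This is the Youla parametrization of the strictly causal stabilizing controllers. It and its inverse have lower triangular coefficients, so admissible controllers correspond to stable lower triangular $F$ (compare [5, Theorem 4]).

The weighted closed loop is $[T_1]_N+[T_2]_NF[T_3]_N$. Here $T_1$ is the closed loop for $F=0$, and
$$
T_2=s\begin{bmatrix}Q^{1/2}G_LB\\R^{1/2}(I-LG_LB)\end{bmatrix},\qquad
T_3=\begin{bmatrix}CG_KW^{1/2}&(I-CG_KK)V^{1/2}\end{bmatrix},
$$
with $G_L=s(I-s(A-BL))^{-1}$ and $G_K=s(I-s(A-KC))^{-1}$. These functions are analytic on the closed bidisc, and
$$
\begin{bmatrix}LQ^{-1/2}&R^{-1/2}\end{bmatrix}T_2=sI,\qquad
T_3\begin{bmatrix}W^{-1/2}K\\V^{-1/2}\end{bmatrix}=I. \tag{6}
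$$
Truncation preserves (6). Hence the cost is strongly convex in $F$, uniformly in $N$.

Let $F_*$ be the unique minimizer of $\|T_1+T_2FT_3\|^2$ over $H^2$, and put $E=T_1+T_2F_*T_3$. Then
$$
\Pi(T_2^*ET_3^*)=0. \tag{7}
$$
The parameter $[F_*]_N$ gives the closed loop $[E]_N$, and $\|[E]_N\|^2/N\to\|E\|^2$.

If one of $f,g$ is continuous on the torus and the other is square integrable, then
$$
\|[f]_N[g]_N-[fg]_N\|^2=o(N).
$$
Indeed, the left side is bounded for trigonometric polynomials, and the general case follows by approximation. By (7), the gradient of the $N$-system cost at $[F_*]_N$ therefore has squared norm $o(N)$. Uniform strong convexity gives both $o(N)$ estimates in the proposition, and $\bar J=\|E\|^2$.

Any translation-invariant controller with cost $J_N+o(N)$ has a closed loop in $H^2$ of squared norm $\bar J$. By (6), its parameter is in $H^2$, and hence equals $F_*$. This proves uniqueness and shows that $H$ does not depend on $K,L$.

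Finally, (7) is a coercive linear equation for $F_*$ whose coefficients depend analytically on the data, with $K,L$ locally fixed. The Taylor coefficients of $H$ are polynomials in the data and in those of $F_*$. This proves analyticity. ∎

**Remark 1.** No square roots remain in (7) or in $\|E\|^2$. Thus $\bar J$ and the coefficients of $H$ extend analytically to data with singular $V$, provided that $T_3T_3^*\succ0$ on the torus. For (1), take $K=L=m$. Then $T_3=[\,s\ \ 0\,]$, and the proof above applies with the right inverse $[\,s^{-1}\ \ 0\,]^T$.

### 3.3 Optimal Controller Derivation

This part proves Theorem 2(a).

#### 3.3.1 The Boundary Equation

With $K=L=m$ and $M=m+sF$, the closed loop of (1) is
$$
x=s(1+sM)w,\qquad u=s\big((1-sm)M-m\big)w .
$$
This gives the first formula in (3). The cost is $\rho-\alpha^2-\beta^2+\langle\Phi M,M\rangle$, to be minimized over $M\in H^2$ with $M(0,\lambda)=m$.

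At the optimum, the coefficient of $s^t\lambda^i$ in $\Phi M$ vanishes for $t\ge1$, $i\ge0$. The remaining terms have $t=-1$, or $t\ge0$ and $i=-1$, or $t=0$ and $i\ge0$. Hence
$$
\lambda\Phi M=-S+G_1(s)+G_2(\lambda),\qquad G_2(0)=0, \tag{8}
$$
with $G_1,G_2$ holomorphic in the disc, and
$$
\bar J=\rho-\alpha^2-\beta^2+\alpha G_2'(0)+\tfrac12\beta G_2''(0). \tag{9}
$$

#### 3.3.2 The Spectral Curve

Put $k(\lambda)=1+\rho+m(\lambda)m(1/\lambda)$. Then $D=\lambda^2\big(k^2-4m(\lambda)m(1/\lambda)\big)$. The roots of $D$ solve $\alpha\beta(\lambda+1/\lambda)+\kappa=\pm2\mathrm i\sqrt\rho$. They are simple, none is real or unimodular, and two lie in the disc. Thus $\eta^2=D(\lambda)$ defines a compact curve $\mathcal E$ of genus one. On it, the function
$$
s=\frac{\lambda k-\eta}{2\lambda m}=\frac{2(\alpha\lambda+\beta)}{\lambda k+\eta}
$$
solves $\Phi=0$, and $S=m(\lambda k+\eta)/2$. Both $s$ and $\lambda$ have degree two. One zero of $s$ is the point $o$ where $\lambda=\infty$ and $\eta\sim\alpha\beta\lambda^2$. The other has $\lambda=-\beta/\alpha$ and $\eta<0$.

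The set $\{|\lambda|<1\}\subset\mathcal E$ is an annulus, being a double cover of the disc with two branch points. It is bounded by a circle $\Gamma_1$, where $\eta=\lambda\sqrt{k^2-4|m|^2}$ and $|s|<1$, and a circle $\Gamma_3$, where $|s|>1$.

Since $\Phi>0$ on the torus, the argument principle shows that $\lambda\Phi(s,\lambda)$ has exactly one root in the disc for each $|s|=1$. These points form a simple closed curve $\Gamma_2$ separating $\Gamma_1$ from $\Gamma_3$. The involution
$$
\iota:(\lambda,\eta)\mapsto(1/\lambda,-\eta/\lambda^2)
$$
inverts both $s$ and $\lambda$. It maps $\Gamma_1$ to $\Gamma_3$, and $\Gamma_2$ to a curve $\Gamma_4$. The four curves, in cyclic order, cut $\mathcal E$ into four annuli.

The period of $d\lambda/\eta$ along $\Gamma_1$ is $2\pi\mathrm i\omega$. The real oval $O$ on which $\eta>0$ passes through $o$ and crosses $\Gamma_1$ exactly once, at $\lambda=1$. These two cycles generate the homology. Therefore
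$$
z=\exp\Big(\frac1\omega\int_o\frac{d\lambda}{\eta}\Big)
$$
identifies $\mathcal E$ with $\mathbb C^*/P^{\mathbb Z}$. We have $\partial\lambda=\omega\eta$, and the positive axis covers $O$ through $z=\zeta(\lambda)$. The four curves lift to nested Jordan curves around $0$.

Let $\tilde\Gamma$ be the lift of $\Gamma_1$ through $\zeta(1)$. We use three annuli:

- $\Omega_\lambda$ is the component of $\{|\lambda|<1\}$ with outer boundary $\tilde\Gamma$. It contains $\xi$.
- $\Omega_s$ is the component of $\{|s|<1\}$ containing $\tilde\Gamma$. It contains $1$.
- $\Omega$ is the region between $\tilde\Gamma$ and $P\tilde\Gamma$. It contains $\Omega_\lambda$ and meets the positive axis in $(P\zeta(1),\zeta(1))$.

The map $\iota$ preserves $d\lambda/\eta$. It therefore lifts to a multiplication that moves each nested curve two places inward. The multiplier has square $P$, and it is negative because $\iota O\ne O$. So it equals $p$, and $p$ is the second zero of $\lambda$ in $\Omega_\lambda$. Consequently, the involution that preserves $\lambda$ and $\Omega_\lambda$ is
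$$
z\mapsto a/z,\qquad a=p\xi<0 .
$$
Similarly, the involution that preserves $s$ and $\Omega_s$ is $z\mapsto b/z$, where $b$ is the second zero of $s$ in $\Omega_s$. The nesting gives $a/\Omega_s\subset\Omega$. The point $a/b\in\Omega$ lies over $\lambda=-\beta/\alpha$, $\eta>0$. Hence $a/b=q$.

#### 3.3.3 Finding the Controller

Let $\varphi(z)=\sum_{k\in\mathbb Z}\chi(P^kz)$. This elliptic function has poles only on $P^{\mathbb Z}$, with $\varphi(e^h)=h^{-2}+O(1)$. The series for $\Psi$ gives
$$
\Psi(z)-\Psi(qz)=\varphi(z). \tag{10}
$$

The function $S$ has poles only at the two points over $\lambda=\infty$. At the one different from $o$, we have $(\lambda k+\eta)/2=\lambda-\rho/(\alpha\beta)+O(1/\lambda)$. So $S-S_0$ is regular there, where
$$
S_0=\beta\lambda^2+(\alpha-\rho/\alpha)\lambda .
$$
Since $S(z)-S(a/z)=m\eta$, the principal part of $S-S_0$ at $o$ is that of $m\eta$. With $z=e^h$, the equation $\partial\lambda=\omega\eta$ gives
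$$
\lambda=-\frac1{\omega\alpha\beta h}-\frac\kappa{2\alpha\beta}+O(h),\qquad
m\eta=\frac{\partial(\alpha\lambda+\beta\lambda^2/2)}\omega=\frac{-2h^{-3}+\gamma h^{-2}}{2\alpha^2\beta\omega^3}+O(1).
$$
Hence $S-S_0$ differs by a constant from
$$
\varphi_1=\frac{(\partial+\gamma)\varphi}{2\alpha^2\beta\omega^3}=\Xi(z)-\Xi(qz).
$$
We may thus write
$$
S=\big[S_0+\Xi(z)+\Xi(a/z)\big]-\big[\Xi(qz)+\Xi(a/z)\big]+\text{const}. \tag{11}
$$

The poles of $\Xi$ lie in $(0,Pq]\cup[1,\infty)$, which does not meet $\Omega$. The first bracket is therefore holomorphic on $\Omega_\lambda$. It is invariant under $z\mapsto a/z$, so it is a holomorphic function of $\lambda$ in the disc. Since $qz=a/(b/z)$, the second bracket is likewise a holomorphic function of $s$ in the disc.

By (8), we also have $S=G_1(s)+G_2(\lambda)$ on $\Omega_s\cap\Omega_\lambda$. Such a splitting is unique up to constants. To see this, suppose that $g_1(s)=g_2(\lambda)$ there, with $g_1,g_2$ holomorphic in the disc. Approaching $\Gamma_1$ shows that $\sup|g_2|$ is bounded by an interior value of $|g_1|$. Approaching $\Gamma_2$ gives the converse bound. By the maximum principle, both functions are constant.

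The condition $G_2(0)=0$ now gives (4), and also
$$
G_1(s(z))=\text{const}-\Xi(qz)-\Xi(a/z). \tag{12}
$$

#### 3.3.4 Finding the Cost

In (9), the contribution of $S_0$ cancels $\rho-\alpha^2-\beta^2$. Write $G_2-S_0=g_1\lambda+g_2\lambda^2+\cdots$. For $z=\xi e^h$ we have $\lambda=\omega\alpha\beta h(1+\omega\kappa h/2+\cdots)$. Thus
$$
(\partial+\gamma)\partial(G_2-S_0)\big|_{z=\xi}=2\alpha^2\beta\omega^2(\alpha g_1+\beta g_2)=2\alpha^2\beta\omega^2\bar J .
$$
Inserting (4) yields
$$
\bar J=\frac{\big((\partial+\gamma)^2\partial\Psi\big)(\xi)+\big((\partial^2-\gamma^2)\partial\Psi\big)(p)}{4\alpha^4\beta^2\omega^5}. \tag{13}
$$
For $Pq<|z|<1$,
$$
\Psi(z)=\sum_{n\ge1}\frac{n\,(z^n-(Pq/z)^n)}{(1-P^n)(1-q^n)},
$$
and (2) follows. ∎

### 3.4 Differential Transcendence

We use a form of Ostrowski's lemma (compare [13, 14]).

**Lemma 1.** *Let $\mathsf T$ be an automorphism of a field of characteristic zero, and let $\mathbb F$ be a subfield that it preserves. Let $\mathcal R=\mathbb F[e_1,\dots,e_k]$, $k\ge0$, where the $e_i$ are algebraically independent over $\mathbb F$ and $\mathsf Te_i-e_i\in\mathbb F$. Suppose that $f_1,\dots,f_n$ are algebraically dependent over $\mathcal R$ and that $b_i=\mathsf Tf_i-f_i\in\mathcal R$. Then*
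$$
\textstyle\sum c_ib_i=g-\mathsf Tg
$$
*for some $g\in\mathcal R$ and some $\mathsf T$-invariant $c_i\in\mathcal R$, not all zero.*

*Proof.* Extend $\mathsf T$ to $\mathcal R[Z_1,\dots,Z_n]$ by $\mathsf TZ_i=Z_i+b_i$. It preserves the ideal of relations among the $f_i$. Order the monomials in $Z,e$ lexicographically, with the $Z_i$ first. Take a monic relation $\mathcal P$ with least leading monomial. Since $\mathsf T\mathcal P$ has the same leading term, $\mathsf T\mathcal P=\mathcal P$.

The polynomial $\mathcal P$ involves some $Z_i$, and the derivatives in the $Z_i$ commute with $\mathsf T$. Repeated differentiation gives an invariant polynomial $\sum c_iZ_i+g$ of degree one. Its invariance is the assertion. ∎

We also use the following observation about a shift $\mathsf T$ with infinite orbits.

**(P)** *If $g$ has finitely many poles on an orbit, then $g-\mathsf Tg$ cannot have exactly one pole on that orbit.*

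Indeed, if $g$ has any poles there, the first and the last produce two distinct poles of $g-\mathsf Tg$.

Put
$$
\Lambda(z)=\partial\log\prod_{k\ge0}(1-P^kz)(1-P^{k+1}/z).
$$
Then $\partial\Lambda=-\varphi$ and $\Lambda(Pz)=\Lambda(z)-1$.

Now regard $z=e^u$, $P=e^\tau$, $q=e^\sigma$ as independent variables, with $\operatorname{Re}\tau<0$ and $\operatorname{Re}\sigma<0$. Let $\mathbb F$ be the field of meromorphic functions of $(u,\tau,\sigma)$ with periods $2\pi\mathrm i$ and $\tau$ in $u$. Let $\mathcal R=\mathbb F[u,\Lambda]$.

**Lemma 2.** *The function $\Psi$ and all its partial derivatives in $(u,\tau,\sigma)$ are algebraically independent over $\mathcal R$.*

*Proof.* A relation $\mathcal P(u,\Lambda)=0$ over $\mathbb F$ implies $\mathcal P(u+2\pi\mathrm il+k\tau,\Lambda-k)=0$ for all integers $k,l$. So $u$ and $\Lambda$ are algebraically independent.

Let $\mathsf T$ be the shift $u\mapsto u+\sigma$. Both $\mathsf Tu-u$ and $\mathsf T\Lambda-\Lambda$ lie in $\mathbb F$. The coordinate derivations for $(u/\sigma,\tau,\sigma)$ are
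$$
\delta_1=\sigma\partial_u,\qquad\delta_2=\partial_\tau,\qquad\delta_3=\partial_\sigma+(u/\sigma)\partial_u .
$$
They commute with $\mathsf T$. They also preserve $\mathcal R$: differentiating the period relations shows that $f_\tau-\Lambda f_u\in\mathbb F$, both for $f\in\mathbb F$ and for $f=\Lambda$.

It suffices to treat the derivatives $\delta^{\mathbf n}\Psi$, $\mathbf n\in\mathbb N^3$. If they are dependent, Lemma 1 and (10) give
$$
\sum c_{\mathbf n}\delta^{\mathbf n}\varphi=\mathsf Tg-g \tag{14}
$$
with invariant $c_{\mathbf n}\in\mathcal R$, not all zero. Fix a generic pair $(\tau,\sigma)$. Then all coefficients restrict to meromorphic functions of $u$, the nonzero $c_{\mathbf n}$ remain nonzero, and no nonzero integer multiple of $\sigma$ lies in the lattice $2\pi\mathrm i\mathbb Z+\tau\mathbb Z$.

The poles of $g$ and of each $c_{\mathbf n}$ lie in finitely many cosets of this lattice. So each orbit of $\mathsf T$ contains finitely many of them, and the invariant functions $c_{\mathbf n}$ are entire. They have polynomial growth outside small discs around those cosets, and hence everywhere. Being periodic, they are constant.

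Let $r$ be the largest order $|\mathbf n|$ with $c_{\mathbf n}\ne0$. At $u_0=2\pi\mathrm il+k\tau$, the coefficient of $(u-u_0)^{-r-2}$ on the left of (14) is
$$
(-1)^r(r+1)!\sum_{|\mathbf n|=r}c_{\mathbf n}\,\sigma^{n_1}(-k)^{n_2}\Big(\frac{2\pi\mathrm il+k\tau}{\sigma}\Big)^{n_3}.
$$
This is a nonzero polynomial in $(k,l)$, so some lattice point is a pole. All poles of the left side are lattice points, so it is the only pole on its orbit. This contradicts (P). ∎

*Proof of Theorem 2(b).* We first recover the plant from $(\xi,P,q)$. Comparing poles and the value at $\xi$ shows that $\ell=\omega\alpha\beta\lambda$ satisfies
$$
\ell(z)=\Lambda\big(z/(p\xi)\big)-\Lambda(z)-\Lambda(1/p)+\Lambda(\xi).
$$
From $\partial\lambda=\omega\eta$ we obtain
$$
\ell(q)=-\omega\beta^2,\quad \partial\ell(q)=\omega^2\beta^2(1+\rho),\quad
\partial\ell(\xi)=\omega^2\alpha^2\beta^2,\quad \partial^2\ell(\xi)=\omega^3\alpha^2\beta^2\kappa .
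$$
With $\xi=e^u$ and $p=-e^{\tau/2}$, the four left sides belong to $\mathbb F$. They determine $\omega\beta^2$, $\omega(1+\rho)$, $\omega\alpha^2$ and $\omega\kappa$ rationally, with nonvanishing denominators. Since $1+\rho+\alpha^2+\beta^2-\kappa=2$, they also determine $\omega$. Thus $\omega,\alpha^2,\beta^2,\rho$ are given by elements of $\mathbb F$. In particular, the analytic map $(\alpha,\beta,\rho)\mapsto(u,\tau,\sigma)$ has an analytic left inverse and is a local diffeomorphism.

In these coordinates, (13) reads $\bar J=\mathcal L\Psi+f$. Here $f\in\mathbb F$, and $\mathcal L$ is a third-order operator in $\partial_u$ with coefficients in $\mathbb F$ and nonzero leading coefficient.

Let $\mathbb F'$ be the fraction field of $\mathcal R$ with the algebraic elements $\alpha,\beta$ adjoined. The operators $\partial_\alpha^{n_1}\partial_\beta^{n_2}\partial_\rho^{n_3}$ have coefficients in $\mathbb F'$ and are linearly independent over it. The ring of differential operators has no zero divisors, so their compositions with $\mathcal L$ are linearly independent too. The derivatives of $\bar J$ are therefore affine forms in the derivatives of $\Psi$, with linearly independent linear parts. By Lemma 2, they are algebraically independent over $\mathbb F'\supset\mathbb C(\alpha,\beta,\rho)$. ∎

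*Proof of Theorem 2(c).* Setting $\lambda=0$ in (3) gives
$$
H_0=-\frac{s(1-\alpha s)G_1}{\beta-s^2G_1}.
$$
It is therefore enough to consider $G_1$. By (12), $G_1=\text{const}-G$ with $G(z)=\Xi(qz)+\Xi(a/z)$, and
$$
G(z/q)-G(z)=\varphi_2(z),\qquad \varphi_2(z)=\varphi_1(z)-\varphi_1(a/z).
$$
Since $a<0$, the poles of $\varphi_2$ on the positive axis are exactly the points of $P^{\mathbb Z}$.

Suppose that $\log q/\log P$ is irrational and that $G_1$ is differentially algebraic. Apply Lemma 1 to the $\partial^iG$, with the shift $z\mapsto z/q$ and the field of elliptic functions. Invariant elliptic functions have no poles and are constant. So $\sum c_i\partial^i\varphi_2=g-\mathsf Tg$ with constants $c_i$, not all zero. The left side has exactly one pole on $q^{\mathbb Z}$, which contradicts (P).

Suppose instead that $q^n=P^k$, with $n\ge1$ minimal. Then
$$
G(z/P^k)-G(z)=\varphi_3(z),\qquad \varphi_3(z)=\sum_{l=0}^{n-1}\varphi_2(z/q^l).
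$$
The elliptic function $\varphi_3$ has a pole at $1$, so it is not zero. Hence $G$ takes infinitely many values over a generic $s$, and $G_1$ is not algebraic. On the other hand, $G-\varphi_3\Lambda/k$ is invariant under $z\mapsto P^kz$, and so is algebraic over $\mathbb C(s)$. All derivatives of $G_1$ are then algebraic over $\mathbb C(s,\Lambda)$, so $G_1$ is differentially algebraic.

The last assertion holds because $(\alpha,\beta,\rho)\mapsto(u,\tau,\sigma)$ is a local diffeomorphism. ∎

### 3.5 Subsystems of Arbitrary Dimension

We now prove Theorem 1. A differentially algebraic function satisfies a nonzero differential polynomial with integer coefficients, namely the Wronskian of the monomials in any relation that it satisfies. There are countably many such polynomials. It therefore suffices to show that each fixed one, $\mathcal P$, is satisfied only on a null set of data.

By Proposition 1, the Taylor coefficients of $\mathcal P$ evaluated at $\bar J(r)$, or at an entry of $H_0(s)$, are analytic on the connected set $\mathcal D$. If they vanish on a set of positive measure, they vanish throughout $\mathcal D$.

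Let $I_{11}$ denote a matrix of the appropriate size whose only nonzero entry is a one in position $(1,1)$. Consider the data
$$
A=m(\lambda)I_{11},\quad B=I_{11},\quad C=I_{11},\quad Q=\rho I,\quad R=I,\quad W=I,\quad V=I-I_{11},
$$
with $K=mI_{11}$ and $L=mI_{11}$. Adding $\varepsilon I$ to $V$ gives data in $\mathcal D$, and $T_3T_3^*=I$. By Remark 1, a relation that holds throughout $\mathcal D$ also holds for these data, for all $\alpha,\beta,\rho>0$.

Here (7) decouples. The cost is that of (1) plus $(n_x-1)\rho$, and the $(1,1)$ entry of $H$ is the controller (3). A relation for the cost contradicts Theorem 2(b). A relation for the $(1,1)$ entry of $H_0$ contradicts Theorem 2(c). Permuting inputs and outputs preserves $\mathcal D$ and Lebesgue measure, which settles the other entries. ∎

### 3.6 The Coupling between Estimation and Control

This part proves Theorem 3.

#### 3.6.1 Two Coupled Equations

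Take $K=L=0$, and write $\Delta=1-\alpha s$ and $F=\Delta^2\tilde F$. The optimality condition becomes
$$
\Pi\Big[\big(Q|B|^2+R|\Delta|^2\big)\big(W|C|^2+V|\Delta|^2\big)\tilde F\Big]=-\frac{QW\alpha^2}{\Delta}, \tag{15}
$$
and $E_0=s/\Delta+s^3\tilde F(s,0)$. Put $X=s+1/s$, $Y=\lambda+1/\lambda$, $X_0=\alpha+1/\alpha$, and
$$
\ell_1(Y)=X_0+\frac{Q(1+\beta_1^2+\beta_1Y)}{R\alpha},\qquad
\ell_2(Y)=X_0+\frac{W(1+\beta_2^2+\beta_2Y)}{V\alpha}.
$$
By assumption $\ell_1\ne\ell_2$, and the product $c$ of their slopes is positive. Both exceed $2$ on $[-2,2]$. The symbol in (15) is a constant multiple of
$$
\mathcal K=(X-\ell_1(Y))(X-\ell_2(Y)).
$$

Let $d\nu=\sqrt{4-X^2}\,dX/2\pi$ on $[-2,2]$. Its orthonormal polynomials satisfy $\sum_ts^tU_t(X)=(1-sX+s^2)^{-1}$. Apply the unitary map $s^t\lambda^i\mapsto U_t(X)U_i(Y)$. The compression of $s+1/s$ becomes multiplication by $X$. The compression of $(s+1/s)^2$ becomes multiplication by $X^2$ plus integration against $d\nu(X)$.

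A nonzero constant multiple $Z$ of the image of $\tilde F$ therefore satisfies
$$
\mathcal KZ+\int Z\,d\nu(X)+c\int Z\,d\nu(Y)=h(X),\qquad h(X)=\frac1{X_0-X}.
$$
Thus
$$
Z=\frac{f(X)+g(Y)}{\mathcal K},\qquad g=-\int Z\,d\nu(X),\qquad f=h-c\int Z\,d\nu(Y). \tag{16}
$$

Write $\hat f(X)=\int f(X')\,d\nu(X')/(X-X')$, and define $\hat g$ likewise. By the generating function, $s\tilde F(s,0)$ is a nonzero constant multiple of $\alpha s/\Delta-\hat f(s+1/s)$. So it suffices to find infinitely many branch points of $\hat f$.

For $X\notin[-2,2]$, let $\theta(X)$ be the root of $\theta+1/\theta=X$ with $|\theta|>1$. The Cauchy transform of $\nu$ is $1/\theta$. Put $X_k=\ell_k(Y)$ and $Y_k=\ell_k^{-1}(X)$ for $k=1,2$. Partial fractions in (16) give
$$
g(Y)=\frac{\hat f(X_1)-\hat f(X_2)}{\theta(X_1)-\theta(X_2)},\qquad
f(X)=\frac{\hat g(Y_1)-\hat g(Y_2)+h(X)(Y_1-Y_2)}{\theta(Y_1)-\theta(Y_2)}. \tag{17}
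$$
Since $\theta$ is injective, (17) extends $f$ and $g$ holomorphically to $\mathbb C\setminus\mathbb R$ and to a neighborhood of $[-2,2]$.

It follows that their coefficients in the basis $U_n$ decay geometrically. These coefficients are the Taylor coefficients of $\hat f$ and $\hat g$ in the variable $1/\theta$, so both transforms are Lipschitz in that variable. By (17), $g$ is bounded on $\mathbb C\setminus\mathbb R$, and so is
$$
f-h\Big(1-\frac1{\theta(Y_1)\theta(Y_2)}\Big).
$$
At $X=X_0\pm\mathrm i\varepsilon$ we have $|h|=1/\varepsilon$. Since $\ell_1^{-1}(X_0)\notin(-2,2)$, the quantity $1-1/|\theta(Y_1)|$ is at least a positive multiple of $\sqrt\varepsilon$ for small $\varepsilon$. So $f$ is unbounded in each half-plane. In each half-plane, therefore,
$$
f\circ\ell_k+g\not\equiv0,\qquad k=1,2. \tag{18}
$$

#### 3.6.2 Finding the Branch Points

Define real affine maps $\psi_n$, $n\in\mathbb Z$, by $\psi_0=\mathrm{id}$ and
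$$
\psi_{n+1}=\ell_1^{-1}\circ\psi_n\quad(n\text{ even}),\qquad \psi_{n+1}=\ell_2\circ\psi_n\quad(n\text{ odd}).
$$
On the upper half-plane, put $\theta_n=\theta\circ\psi_n$. Let $(f_n,\hat f_n)$ be $(f,\hat f)\circ\psi_n$ for even $n$, and $(g,\hat g)\circ\psi_n$ for odd $n$. Then (17) reads
$$
f_n=\frac{\hat f_{n+1}-\hat f_{n-1}+r_n}{\theta_{n+1}-\theta_{n-1}} \tag{19}
$$
with rational functions $r_n$. Let $\mathbb L_n$ be the field generated over $\mathbb C(X)$ by all $\theta_k,\hat f_k$ with $k\le n$. Let $\Sigma_n=\psi_n^{-1}\{-2,2\}$. Consecutive sets $\Sigma_n$ are disjoint.

For real $e$, let $\mathsf M_e$ denote continuation once around a small circle centered at $e$. The functions $\hat f-f/\theta$ and $\hat g-g/\theta$ are holomorphic near $[-2,2]$. Hence $\mathsf M_e$ fixes $\theta_n$ and $\hat f_n$ if $e\notin\Sigma_n$. If $e\in\Sigma_n$, then
$$
\mathsf M_e\theta_n=1/\theta_n,\qquad \mathsf M_e\hat f_n=\hat f_n+(\theta_n-1/\theta_n)f_n. \tag{20}
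$$

We claim that for every $n\ge0$, some branch of $\hat f$ has the form
$$
a_n+c_nf_n,\qquad a_n,c_n\in\mathbb L_n,\quad c_n\ne0. \tag{21}
$$
For $n=0$ this is (20). For the induction step, apply $\mathsf M_e$ with $e\in\Sigma_{n+1}$. Since $e\notin\Sigma_n$, equations (19) and (20) show that $\mathsf M_e$ maps $\mathbb L_n$ into itself. They also show that $\mathsf M_ef_n$ is affine in $f_{n+1}$ over $\mathbb L_{n+1}$, with the nonzero slope
$$
\frac{\theta_{n+1}-1/\theta_{n+1}}{\mathsf M_e(\theta_{n+1}-\theta_{n-1})}.
$$
This proves the claim.

Now suppose that $e\in\Sigma_{n+1}$ and that $e\notin\Sigma_k$ for all $k\le n$. Then $\mathsf M_e$ fixes $\mathbb L_n$ pointwise, and
$$
\mathsf M_ef_n-f_n=\frac{(\theta_{n+1}-1/\theta_{n+1})(f_n+f_{n+1})}{1/\theta_{n+1}-\theta_{n-1}}.
$$
This is nonzero by (18). So the branch (21) is ramified at $e$.

It remains to find infinitely many such $e$. The map $\psi_2=\ell_2\circ\ell_1^{-1}$ has positive slope and is not the identity. Hence one of the points $\pm2$, say $e_0$, has an infinite orbit. Since $\Sigma_{n+2}=\psi_2^{-1}\Sigma_n$, the point $e_0$ belongs to only finitely many $\Sigma_n$. Let $n_0$ be the least such index. The points $\psi_2^{-k}(e_0)$ are distinct and have least indices $n_0+2k$. For all large $k$ they are branch points of $\hat f$. ∎

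**Remark 2.** Suppose that $V=0$ and $|\beta_2|<1$ in (15). The substitution $\tilde F\mapsto C\tilde F$ removes the second factor of the symbol. The transformed solution is then a multiple of $h(X)/(X-\ell_1(Y))$. So $E_0$ is given by an integral of a rational function against $\nu\times\nu$, and is holonomic. The same holds when $R=0$ and $|\beta_1|<1$. In this family, the infinitely many branch points thus arise from the joint presence of the estimation and control factors.

## 4. Discussion

Suppose that a finite system of algebraic Riccati equations, coupled or not, were solved at each spatial frequency and gave the cost by integration, as in [8]. Then
$$
\bar J(r)=\oint f(r,\lambda)\,\frac{d\lambda}{\lambda},
$$
where $f$ is algebraic and, for regular solutions, analytic near the contour. Such an integral satisfies a Picard–Fuchs equation and is holonomic [18]. Theorem 1(a) excludes every formula of this kind for almost every plant in $\mathcal D$.

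Similarly, suppose that each node ran a copy of one finite-dimensional linear time-invariant controller and passed messages downstream. Then $H_0$ would be rational. By Theorem 1(b), for almost every plant in $\mathcal D$, no such implementation attains $\bar J$.

These results concern exact descriptions, and they do not make the solutions hard to compute. The series (2) converges geometrically. In (16), we may solve alternately for $g$ given $f$ and for $f$ given $g$. Since $\mathcal K>0$ and $c>0$, each step is a strict contraction in the supremum norm. These two equations play the role that the coupled Riccati equations of [4] play for two systems.

Three limitations remain. Theorem 1 does not identify the exceptional null set, which contains the decoupled plants. The closed form in Theorem 2 requires noiseless measurements. For an individual plant, Theorem 3 excludes linear differential equations only, and it leaves the case $\ell_1=\ell_2$ open.
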